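# Model-Free Aggregative Cooperative Optimization with Exact Convergence and a Per-Agent Cost Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregative cooperative optimization, $N$ agents minimize the average of losses that depend on a local decision of dimension at most $m$ and on a shared aggregate of dimension $d$. We study the model of Mehrnoosh et al., in which agents observe only function values and the local functions are merely Lipschitz. Only the global objective is smooth and strongly convex, with condition number $\kappa$. Their main theorem asserts convergence to a neighborhood of the optimizer, on a time scale of order at least $n\kappa$, where $n$ is the total dimension. We introduce `ARGFast`, which converges to the exact optimizer and reaches accuracy $\varepsilon$ with $O((m+\min\{d,n\})\sqrt\kappa\log(1/\varepsilon))$ evaluations per agent. This count is bounded independently of $N$ and of the local Lipschitz constants. It is optimal up to the logarithm when $\sqrt\kappa\le\max\{m,\min\{d,n\}\}$. The method uses extremely small probes, and we prove that gradient estimators with so few evaluations require such precision. A second method, `ARGFast-FP`, tolerates errors polynomial in $\varepsilon/n$ and uses $md\sqrt\kappa$ evaluations per agent, up to logarithmic factors.

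## I. Introduction

Many networked systems couple their members through a single collective quantity, such as the barycenter of a robot team or the total demand of an energy community. Aggregative cooperative optimization [2] models these systems as

$$
\min_{x_1,\dots,x_N}\ \frac1N\sum_{i=1}^N\tilde f_i(x_i,\sigma_{\rm f}(x)),
$$

where the aggregate $\sigma_{\rm f}(x)$ depends on all decisions. When the losses come from measurements or simulators, their derivatives are unavailable.

Mehrnoosh, Speciale, Brumali, Notarstefano and Bianchin [1] proposed `ARGFree`, a gradient-free method for this problem. Their assumptions are notably weak: the local functions may be nonconvex and nondifferentiable, as long as the global objective is smooth and strongly convex. Their main result [1, Thm. 7] asserts linear convergence to a neighborhood of the optimizer, with an error term $O(\delta n)$ per iteration for a smoothing radius $\delta$. It requires the local Lipschitz constant to be small relative to the connectivity of the graph. The contraction factor stated in [1, Thm. 8] is at best $1-O(1/(n\kappa))$.

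The factor $n$ arises because the objective is probed as one black box in $n$ variables. Each agent's workload therefore grows with the network. For smooth local functions, the factor could be avoided by differencing each function separately and applying the chain rule. Under the assumptions of [1], that procedure can give the wrong gradient at every point (Example 1). This paper shows that the factor $n$ can be removed nonetheless.

*a) Related work.* *Aggregative optimization:* Li, Xie and Hong [2] prove linear convergence using gradients of smooth local functions, and [3] learns unknown costs with neural networks. Tang, Ren and Li [4] treat general smooth coupled costs from function values, with bounds that scale with the total dimension.

*Gradient-free methods:* Accelerated methods minimize a smooth strongly convex function of $n$ variables with $O(n\sqrt\kappa\log(1/\varepsilon))$ values [5], [6]. Running one of them on the global objective, with the network computing each value, costs every agent that many evaluations. This is the best bound we know how to obtain from earlier work under the assumptions of [1]. Recent lower bounds, deterministic [6] and randomized [7], show that the factor $n$ is unavoidable for methods that ignore the aggregative structure. Distributed methods such as [8] concern consensus problems. Structure-aware methods exploit partial separability [9] or a known nonsmooth outer function [10]. Here both the inner and the outer functions are unknown and nonsmooth.

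*Techniques:* Our first estimator is motivated by the chain rule of Ambrosio and Dal Maso [11], which differentiates the outer function only along directions that the inner one can produce. Lemma 1 is a finite-difference form of Dorronsoro's quantitative differentiation estimate [12], proved by the classical Fourier argument. The second estimator adapts the sample, infer and halve scheme, and the subset-sum pigeonhole argument, of Kane, Lovett, Moran and Zhang [13], [14]. The outer loop is Nesterov's accelerated method with inexact gradients [15], [16].

*b) Contributions.* First, we estimate the whole gradient to any accuracy with $n_i+\min\{d,n\}+1$ calls to each oracle of agent $i$, assuming only Lipschitz local functions (Proposition 3). This gives our main result, Theorem 5. Relative to [1, Thm. 7], it removes the residual error and the smallness condition, and it replaces $n\kappa$ by $(m+\min\{d,n\})\sqrt\kappa$ in the evaluation count. Relative to the accelerated baseline, it saves a factor of order $N$ when $m$ and $d$ are fixed. Proposition 6 shows that the new dimension factor is the right one.

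Second, `ARGFast` uses exact values and exact sums along spanning trees, so we give a variant that uses ordinary consensus averaging and tolerates adversarial errors (Theorem 8). Its evaluation count grows only polylogarithmically with $N$.

Third, we prove that the high precision of the first estimator is necessary at its evaluation budget (Theorem 9).

*c) Organization.* Section II states the problem and two tools. Sections III and IV present the algorithms and their guarantees, which are proved in Section V. Section VI gives an application and Section VII concludes. The lemmas are proved in the appendices.

*d) Notation.* The norm $\|\cdot\|$ is Euclidean, $e_l$ is a coordinate vector, and $P_X$ is the projection onto $X$. The matrix $\Pi_j$ sets block $j$ of $x=\operatorname{col}(x_1,\dots,x_N)$ to zero. For a map $H$ on $\mathbb R^n$, the matrix $\mathsf D_hH(x)$ has columns $(H(x+he_l)-H(x))/h$.

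## II. Problem setting

### A. Problem formulation

There are $N\ge2$ agents. Agent $i$ has a decision $x_i\in\mathbb R^{n_i}$ with $n_i\ge1$, a map $\phi_i:\mathbb R^{n_i}\to\mathbb R^d$, and a loss $\tilde f_i:\mathbb R^{n_i}\times\mathbb R^d\to\mathbb R$. Set

$$
n:=\sum_i n_i,\qquad m:=\max_i n_i,\qquad r:=\min\{d,n\}.
$$

The agents seek the minimizer $x^*$ of

$$
f(x):=\frac1N\sum_{i=1}^N\tilde f_i(x_i,\sigma_{\rm f}(x)),\qquad \sigma_{\rm f}(x):=\frac1N\sum_{i=1}^N\phi_i(x_i).\tag{1}
$$

We keep the two requirements of [1]:

- **(R1)** Agent $i$ does not transmit $x_i$ or the functions $\tilde f_i,\phi_i$. As in [1], it may transmit quantities computed from their values.
- **(R2)** Agent $i$ accesses $\tilde f_i$ and $\phi_i$ only through value oracles.

In one *step*, an agent may make $O(1)$ oracle calls and send $O(d)$ numbers to its out-neighbors in a digraph $\mathcal G$. This is the budget of one iteration of `ARGFree`.

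**Assumption 1 (*Communication graph*).** $\mathcal G$ is strongly connected, with diameter $D_{\mathcal G}$.

Fix an initial point $x^0$ and a positive bound $R\ge\|x^0-x^*\|$. Let $X_i$ and $X_i^+$ be the closed balls about $x_i^0$ of radii $R$ and $2R$, and let $X$ and $X^+$ be their products. Let $\Sigma$ be the set of points within distance $1$ of $\sigma_{\rm f}(X^+)$.

**Assumption 2 (*Loss functions*).**

- (a) $f$ is $\mu$-strongly convex and has an $L_1$-Lipschitz gradient.
- (b) Each $\phi_i$ is $L_\phi$-Lipschitz on $X_i^+$.
- (c) Each $\tilde f_i$ is $\tilde L_0$-Lipschitz on $X_i^+\times\Sigma$.

The agents know these positive constants, the dimensions, $N$ and $R$. We write

$$
\kappa:=L_1/\mu,\qquad \Lambda:=\tilde L_0(1+L_\phi).
$$

In [1], the Lipschitz conditions are global and $f$ itself is also assumed Lipschitz. No strongly convex function is Lipschitz on all of $\mathbb R^n$, so we use the weaker, localized form above.

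**Problem 1 (*Objective*).** Compute $x^*$ under (R1)–(R2), with as few oracle calls per agent as possible.

### B. Preliminaries

The first tool says that a Lipschitz map looks linear at a random point and a random scale.

**Lemma 1 (*Linearity at a random scale*).** Let $H$ be a $\Lambda$-Lipschitz map from $y+[-3\delta,3\delta]^n$ to a Euclidean space. Let $Y$ be uniform on $y+[-\delta,\delta]^n$. Independently, let $h$ be such that $\ln(\delta/(nh))$ is uniform on $[0,T]$. Then, for each fixed $u\in[-1,1]^n$,

$$
E\left\|\frac{H(Y+hu)-H(Y)}h-\mathsf D_hH(Y)u\right\|^2\le\frac{500\,n^6\Lambda^2}{T}.
$$

The second says that, among many randomly signed vectors, most belong to a subset whose sum nearly vanishes.

**Lemma 2 (*Cancelling subsets*).** Let $a_1,\dots,a_q\in\mathbb R^d$ satisfy $\sum_j\|a_j\|\le M$. Let $\xi_1,\dots,\xi_q$ be independent uniform signs, and let $\omega>0$. Call an index $i$ *blocked* if no set $S\ni i$ satisfies $\|2\sum_{j\in S}\xi_ja_j\|\le\omega$. The expected number of blocked indices is at most $d\log_2(1+2M\sqrt d/\omega)$.

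The proofs are in Appendices A and B.

## III. The `ARGFast` algorithm: design and convergence guarantees

### A. The `ARGFast` algorithm

We first show why the direct approach fails.

**Example 1 (*Failure of separate differencing*).** Take $N=d=2$, scalar decisions, $\phi_1(x_1)=(2x_1,2x_1)$, $\phi_2=0$, and

$$
\tilde f_1=x_1^2+2\operatorname{median}(x_1,\sigma_1,\sigma_2),\qquad \tilde f_2=x_2^2.
$$

Then $\sigma_{\rm f}(x)=(x_1,x_1)$ and $f(x)=\frac12\|x\|^2+x_1$. The median of three equal numbers is unchanged when one of them moves. Central coordinate differences, combined by the chain rule, therefore return $x$ instead of $\nabla f(x)=x+e_1$. This happens at every point and for every radius. $\square$

Our estimator avoids the problem by querying $\tilde f_i$ only at pairs of the form $(x_i,\sigma_{\rm f}(x))$. Agent $i$ measures the effect of its own decision by moving $x_i$ and the aggregate together. It summarizes the effect of all other agents by one vector $\lambda_i\in\mathbb R^d$, fitted to probes from which its own contribution has been removed.

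---

**Estimator 1** (agent $i$; input $y\in X$, tolerance $\zeta\in(0,L_1R]$, failure probability $p\in(0,1)$)

Set $\delta=\zeta/(4L_1\sqrt n)$ and $T=\big(10^4n^{10}\Lambda/(\zeta p^2)\big)^2$. All draws are independent.

1. One agent draws $h$ as in Lemma 1 and broadcasts it. Agent $i$ draws $Y_i$ uniformly from $y_i+[-\delta,\delta]^{n_i}$, and $u_i^1,\dots,u_i^r$ uniformly from $[-1,1]^{n_i}$.
2. The network computes $\sigma=\sigma_{\rm f}(Y)$ and $s^t=\sigma_{\rm f}(Y+hu^t)$ for $t=1,\dots,r$.
3. Set $s_i^t=s^t-\frac1N\big(\phi_i(Y_i+hu_i^t)-\phi_i(Y_i)\big)$. Let $\lambda_i$ be the least-norm minimizer, over $\|\lambda\|\le\tilde L_0$, of
$$
\max_{t\le r}\big|\tilde f_i(Y_i,s_i^t)-\tilde f_i(Y_i,\sigma)-\langle\lambda,s_i^t-\sigma\rangle\big|.
$$
4. The network computes $\lambda_{\rm tot}=\sum_j\lambda_j$.
5. For $l\le n_i$, set $v_{il}=\frac1N\big(\phi_i(Y_i+he_l)-\phi_i(Y_i)\big)$ and return
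$$
g_{il}=\frac{\tilde f_i(Y_i+he_l,\sigma+v_{il})-\tilde f_i(Y_i,\sigma)+\langle\lambda_{\rm tot}-\lambda_i,v_{il}\rangle}{Nh}.
$$

---

Sums are collected along a shortest-path tree directed toward a fixed root and returned along one directed away from it. The trees are built once. The $r+1$ sums of line 2 can be pipelined, so the estimator takes $O(m+r+D_{\mathcal G})$ steps. Line 3 is a convex program in $d$ variables.

---

**Algorithm 1: `ARGFast`** (agent $i$)

Set $\theta=\kappa^{-1/2}$, $\eta=1-\theta/2$, $z_i^0=x_i^0$, and

$$
\zeta_k=\frac{L_1R\,\eta^k}{8\sqrt N},\qquad p_k=\frac{\theta\eta^k}{16N}.
$$

For $k=0,1,\dots$:

1. Set $y_i^k=(x_i^k+\theta z_i^k)/(1+\theta)$.
2. Obtain $g_i^k$ from Estimator 1 with input $(y^k,\zeta_k,p_k)$.
3. Set $z_i^{k+1}=P_{X_i}\big[(1-\theta)z_i^k+\theta y_i^k-\frac\theta\mu g_i^k\big]$.
4. Set $x_i^{k+1}=(1-\theta)x_i^k+\theta z_i^{k+1}$.

---

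### B. Convergence guarantees for `ARGFast`

**Proposition 3 (*Accuracy of Estimator 1*).** Under Assumptions 1–2, Estimator 1 makes $n_i+r+1$ calls to each oracle of agent $i$. Its output satisfies $\|g-\nabla f(y)\|\le\zeta$ with probability at least $1-p$.

The next lemma is a standard fact about acceleration, proved in Appendix C.

**Lemma 4 (*Contraction under inexact gradients*).** Suppose that in Algorithm 1, conditionally on the past, $\|g^k-\nabla f(y^k)\|\le\zeta_k$ with probability at least $1-p_k$. Then $E[f(x^k)]-f(x^*)\le L_1R^2\eta^k$. If the gradient bounds hold surely before iteration $k$, this inequality holds without the expectation.

Together, these two statements give the main result.

**Theorem 5 (*Convergence estimate for Algorithm 1*).** Let Assumptions 1–2 hold. For all $k\ge0$,

$$
\frac\mu2E\|x^k-x^*\|^2\le E[f(x^k)]-f(x^*)\le L_1R^2\Big(1-\frac1{2\sqrt\kappa}\Big)^k,\tag{2}
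$$

and $x^k\to x^*$ almost surely. For $0<\varepsilon\le L_1R^2/2$, the expected gap is at most $\varepsilon$ after agent $i$ has made

$$
\big(n_i+\min\{d,n\}+1\big)\Big\lceil2\sqrt\kappa\,\ln\frac{L_1R^2}{\varepsilon}\Big\rceil\tag{3}
$$

calls to each of its oracles. This takes $O\big((m+r+D_{\mathcal G})\sqrt\kappa\ln(L_1R^2/\varepsilon)\big)$ steps.

No condition links $\tilde L_0$ or $L_\phi$ to the graph, and neither constant appears in (3).

To compare step counts with [1], let $A$ be a doubly stochastic weight matrix for $\mathcal G$ with $\rho_A:=\|A-\mathbf 1\mathbf 1^\top/N\|<1$. All entries of $A^t$ are positive once $\rho_A^t<1/N$, so

$$
D_{\mathcal G}\le1+\frac{\ln N}{1-\rho_A}.\tag{4}
$$

The lower bounds of [7] transfer to our setting as follows.

**Proposition 6 (*Optimality of the evaluation count*).** Fix the dimensions and let $q=\max\{m,r\}$. Let $L_\phi$ and $\tilde L_0$ be sufficiently large in terms of $N,L_1,R$. Suppose a randomized algorithm makes at most $Q$ calls per agent and, on every instance satisfying Assumption 2, reaches gap $\varepsilon$ with probability at least $2/3$.

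- (i) If $\varepsilon\le\min\{\mu R^2,L_1R^2/32\}$, then $Q\ge q\min\{q,\sqrt\kappa\}/4096$.
- (ii) If $\kappa\ge2$ and $\varepsilon\le L_1R^2/128^2$, then $Q\ge\frac{3q}{4000}\log_3(L_1R^2/\varepsilon)$.

Thus (3) is optimal up to its logarithm when $\kappa\le q^2$. It is optimal up to a constant when $\kappa\ge2$ is bounded.

## IV. The `ARGFast-FP` algorithm: operating with finite precision

### A. The `ARGFast-FP` algorithm

The radius $h$ in Estimator 1 is exponentially small in a power of $n/(\zeta p)$. The oracle model (R2) permits this, but inexact measurements do not.

We now allow an error of norm at most $\nu$ in every oracle answer, network average and broadcast value. The errors may be adversarial, differ between agents, and depend on all draws made so far. Averages are computed by iterating a matrix $A$ as in (4), and broadcasts by flooding. No spanning trees are needed.

The idea is that the objective is separable along any move that leaves the aggregate unchanged. A few randomly chosen agents, the *pivots*, measure their partial derivatives with the help of the whole network. Every other agent looks for a set of pivots whose moves cancel its own effect on the aggregate. If it finds one, it can deduce its own derivative.

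---

**Estimator 2** (input $y\in X$, tolerance $\zeta\in(0,L_1R]$)

Set

$$
\zeta'=\frac\zeta{\sqrt n},\quad h=\frac{\zeta'}{L_1N^2},\quad\omega=\frac{\zeta'h}{3\tilde L_0},\quad b=\Big\lceil2d\log_2\Big(1+\frac{6\Lambda\sqrt{dn}}\zeta\Big)\Big\rceil.
$$

For each $l=1,\dots,m$, start from $U=\{i:n_i\ge l\}$ and repeat the following stage until $U$ is empty.

1. Each $i\in U$ draws a fresh uniform sign $\xi_i$ and sets $Y_i=y_i+h\xi_ie_l$ and $Y_i'=y_i-h\xi_ie_l$. The other agents set $Y_i=y_i$. For $S\subseteq U$, let $Y^S$ be $Y$ with $Y_i$ replaced by $Y_i'$ for $i\in S$.
2. The network computes $\sigma=\sigma_{\rm f}(Y)$. Each $i\in U$ computes
$$
v_i=\frac{\phi_i(Y_i')-\phi_i(Y_i)}N,\qquad c_i=\frac{\tilde f_i(Y_i',\sigma)-\tilde f_i(Y_i,\sigma)}N.
$$
3. Independently of the signs, choose a uniformly random set $B\subseteq U$ of $\min\{b,|U|\}$ pivots.
4. For each $j\in B$, agent $j$ broadcasts $v_j$. The network averages $\tilde f_i(Y_i^{\{j\}},\sigma+v_j)-\tilde f_i(Y_i,\sigma)$ over all $i$, which gives $t_j=f(Y^{\{j\}})-f(Y)$. Agent $j$ broadcasts $t_j-c_j$.
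5. Each $i\in U\setminus B$ searches for a set $S\subseteq B$ with $\|v_i+\sum_{j\in S}v_j\|\le2\omega$. If it finds one, it sets $t_i=c_i-\sum_{j\in S}(t_j-c_j)$.
6. Each agent that has obtained $t_i$ returns $g_{il}=-\xi_it_i/(2h)$ and leaves $U$.

---

For line 3, the agents in $U$ draw random priorities, which are compared exactly. The highest are selected one at a time by flooding, which also detects when $U$ is empty. Line 5 uses no oracle calls, but it may examine $2^b=(2+\Lambda\sqrt{dn}/\zeta)^{O(d)}$ subsets. The local computation is thus polynomial only for fixed $d$.

**Algorithm 2: `ARGFast-FP`** is Algorithm 1 with Estimator 2, called on $(y^k,\zeta_k)$, in line 2.

### B. Convergence guarantees for `ARGFast-FP`

**Proposition 7 (*Accuracy of Estimator 2*).** Let Assumptions 1–2 hold, and suppose

$$
\nu\le\min\Big\{\frac14,\ \frac{\zeta^2}{24\,nN^3L_1(1+\tilde L_0)^2}\Big\}.\tag{5}
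$$

Then Estimator 2 always returns $g$ with $\|g-\nabla f(y)\|\le\zeta$. Each agent makes at most $5m\min\{N,\ b(\log_2N+3)\}$ calls in expectation.

**Theorem 8 (*Convergence estimate for Algorithm 2*).** Let Assumptions 1–2 hold, let $0<\varepsilon\le L_1R^2/2$, and suppose

$$
\nu\le\min\Big\{\frac14,\ \frac{\varepsilon^2}{1536\,nN^4L_1R^2(1+\tilde L_0)^2}\Big\}.
$$

Let $K$ be the first index with $L_1R^2\eta^K\le\varepsilon$. Then Algorithm 2 always satisfies $f(x^K)-f(x^*)\le\varepsilon$. The expected number of calls per agent is

$$
O\Big(m\,\min\Big\{N,\ d\ln N\,\ln\Big(2+\frac{\Lambda Rdn}\varepsilon\Big)\Big\}\sqrt\kappa\,\ln\frac{L_1R^2}\varepsilon\Big).\tag{6}
$$

Let $M\ge1$ bound all $\|\phi_i\|$ and $|\tilde f_i|$ on the sets of Assumption 2. The expected number of steps is at most (6) times $O\big((1-\rho_A)^{-1}\ln(NM/\nu)\big)$.

The last result shows that a gap between the two estimators is inherent.

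**Theorem 9 (*Precision needed with few evaluations*).** Let $n_i=m$ for all $i$, and let $q=\min\{d,N-1\}$. There are positive constants $c,L_\phi,\tilde L_0$, depending only on $N,m,d$, such that the following holds for all sufficiently small $\nu>0$.

Consider any randomized algorithm in which each agent makes fewer than $mq$ calls, all with $x_i\in X_i^+$. There are an instance of Assumption 2 with $x^0=0$ and $R=\mu=L_1=1$, and oracles with errors at most $\nu$, for which the output $\hat x$ satisfies

$$
\|\hat x-x^*\|\ge c\,\big(\ln(1/\nu)\big)^{-2mq}
$$

with probability at least $1/2$.

On these instances $x^*=-\nabla f(0)$, so the bound also applies to gradient estimation. If $m=d=N-1\ge5$, Estimator 1 makes $4m+2<mq$ calls per agent. Any estimator with this budget therefore needs $\nu$ to be exponentially small in a power of $1/\zeta$. The theorem concerns budgets that do not depend on the accuracy. It does not exclude $(m+d)\operatorname{polylog}(n/\zeta)$ calls at polynomial precision.

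## V. Convergence analysis of the algorithms

Subsections A–D prove Proposition 3 and Theorem 5. The remaining subsections treat the other results.

### A. Bound for the linearization errors

Let $F_j(x):=\tilde f_j(x_j,\sigma_{\rm f}(x))$, so that $f=\frac1N\sum_jF_j$. Both $F_j$ and $\tilde L_0\sigma_{\rm f}$ are $\Lambda$-Lipschitz on $X^+$. This set contains $y+[-3\delta,3\delta]^n$, because $3\delta\sqrt n\le R$. For $u\in[-1,1]^n$, define

$$
\Gamma_j(u):=\frac{F_j(Y+h\Pi_ju)-F_j(Y)}h,\qquad\Delta_j(u):=\frac{\sigma_{\rm f}(Y+h\Pi_ju)-\sigma_{\rm f}(Y)}h.
$$

Their linear models are given by $a_j:=(\mathsf D_hF_j(Y)\Pi_j)^\top$ and $\Phi_j:=\mathsf D_h\sigma_{\rm f}(Y)\Pi_j$, with combined error

$$
\mathcal E_j(u):=|\Gamma_j(u)-\langle a_j,u\rangle|+\tilde L_0\|\Delta_j(u)-\Phi_ju\|.
$$

Lemma 1, applied twice in the direction $\Pi_ju$, gives $E[\mathcal E_j(u)]\le45n^3\Lambda/\sqrt T$ for each fixed $u$.

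Put $\beta:=\zeta p/(48n^{9/2})$ and consider the conditions

$$
\mathcal E_j(u^t)\le\beta\quad(t\le r),\qquad2^{-n}\int_{[-1,1]^n}\mathcal E_j(u)\,du\le\beta,\qquad j\le N.\tag{7}
$$

There are $N(r+1)\le2n^2$ of them, and the probes are independent of $(Y,h)$. By Markov's inequality, (7) fails with probability at most $90n^5\Lambda/(\beta\sqrt T)\le p/2$.

### B. Existence of a multiplier

We claim that, under (7), for each $j$ there is $\lambda_j^*$ with

$$
\|\lambda_j^*\|\le\tilde L_0,\qquad\|a_j-\Phi_j^\top\lambda_j^*\|\le4\sqrt n\,\beta.\tag{8}
$$

Block $j$ of $Y+h\Pi_ju$ does not depend on $u$. Assumption 2(c) therefore gives

$$
|\Gamma_j(u')-\Gamma_j(u)|\le\tilde L_0\|\Delta_j(u')-\Delta_j(u)\|.\tag{9}
$$

Fix a unit vector $v$. The points $u$ of the cube for which $u':=u+v/\sqrt n$ also lies in the cube have relative volume

$$
\prod_l\Big(1-\frac{|v_l|}{2\sqrt n}\Big)\ge1-\frac{\|v\|_1}{2\sqrt n}\ge\frac12.
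$$

By the integral bound in (7), one such point satisfies $\mathcal E_j(u)+\mathcal E_j(u')\le4\beta$. Substituting this pair in (9) and using homogeneity, we obtain

$$
\langle a_j,v\rangle\le\tilde L_0\|\Phi_jv\|+4\sqrt n\,\beta\|v\|\qquad\text{for all }v\in\mathbb R^n.
$$

The right-hand side is the support function of the compact convex set

$$
\{\Phi_j^\top\lambda+w:\ \|\lambda\|\le\tilde L_0,\ \|w\|\le4\sqrt n\,\beta\}.
$$

Hence $a_j$ belongs to this set, which proves (8).

### C. Bound for the fitted multipliers

Condition on $(Y,h)$. The range $W_j$ of $\Phi_j^\top$ is then a fixed subspace of dimension $q_j\le r$. For each $t\le q_j$, choose a unit vector $v^t\in W_j$ orthogonal to the probes $u^{t'}$ with $t'\le q_j$ and $t'\ne t$. Make this choice using only those probes.

Some entry of $v^t$ has modulus at least $n^{-1/2}$, and $u^t$ is independent of $v^t$. Hence $\Pr(|\langle v^t,u^t\rangle|\le s)\le\sqrt n\,s$. Take $s=p/(2n^{5/2})$. With probability at least $1-p/2$, we have $|\langle v^t,u^t\rangle|>s$ for all $j$ and $t$.

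On this event the vectors $v^t$ form a basis of $W_j$, and every $w\in W_j$ equals $\sum_tv^t\langle w,u^t\rangle/\langle v^t,u^t\rangle$. Therefore

$$
\|w\|\le\frac{2n^{7/2}}p\max_{t\le r}|\langle w,u^t\rangle|\qquad(w\in W_j).\tag{10}
$$

Now assume (7) and (10). Since $s_j^t=\sigma_{\rm f}(Y+h\Pi_ju^t)$, line 3 of Estimator 1 minimizes the largest modulus of the residuals $\Gamma_j(u^t)-\langle\lambda,\Delta_j(u^t)\rangle$. For $\|\lambda\|\le\tilde L_0$, each residual is within $\beta$ of $\langle a_j-\Phi_j^\top\lambda,u^t\rangle$.

By (8), $|\langle a_j-\Phi_j^\top\lambda_j^*,u^t\rangle|\le4n\beta$. The residuals of $\lambda_j^*$, and hence those of $\lambda_j$, are thus at most $5n\beta$ in modulus. It follows that $|\langle a_j-\Phi_j^\top\lambda_j,u^t\rangle|\le6n\beta$, and so

$$
|\langle\Phi_j^\top(\lambda_j^*-\lambda_j),u^t\rangle|\le10n\beta.
$$

Combining this with (10) and (8),

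$$
\|a_j-\Phi_j^\top\lambda_j\|\le\frac{20n^{9/2}\beta}p+4\sqrt n\,\beta\le\frac\zeta2.\tag{11}
$$

### D. Proofs of Proposition 3 and Theorem 5

We have $\sigma+v_{il}=\sigma_{\rm f}(Y+he_{il})$, where $e_{il}$ is coordinate $l$ of block $i$. Line 5 thus uses the exact difference quotient of $F_i$, and replaces that of each $F_j$ with $j\ne i$ by $\langle\lambda_j,v_{il}\rangle/h$. Consequently,

$$
g-\mathsf D_hf(Y)^\top=\frac1N\sum_j(\Phi_j^\top\lambda_j-a_j).
$$

By (11), this vector has norm at most $\zeta/2$ with probability at least $1-p$. Smoothness of $f$ gives

$$
\|\mathsf D_hf(Y)^\top-\nabla f(y)\|\le L_1\sqrt n\,(h/2+\delta)\le\zeta/2.
$$

Each oracle is called once at the base point, $r$ times for the probes, and $n_i$ times in line 5. This proves Proposition 3.

Lemma 4 and strong convexity now give (2). Since $\sum_kE\|x^k-x^*\|^2<\infty$, the iterates converge almost surely. The counts follow from $\eta^k\le\exp(-k/(2\sqrt\kappa))$. $\blacksquare$

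### E. Proof of Proposition 6

Let $F:\mathbb R^q\to\mathbb R$ be $\mu$-strongly convex and $L_1$-smooth, with minimizer of norm at most $R$. Consider randomized algorithms that reach gap $\varepsilon$ with probability $2/3$ on every such $F$, using $Q$ exact values. For them, statement (i) is [7, Cor. 2.4]. Statement (ii) is [7, Thm. 2.5], applied to the subclass with modulus $L_1/2$.

It remains to embed $F$ in (1). Take $x^0=0$ and $f(x)=F(x_I)+\frac\mu2\|x_{I^c}\|^2$, where $I$ is a set of $q$ coordinates.

- If $q=m$, let $I$ be a largest block, give its owner the loss $NF(x_I)$, and set all $\phi_i=0$.
- If $q=r$, choose linear maps $\phi_i$ with $\sigma_{\rm f}(x)=(x_I,0)$, and give agent 1 the term $NF(\sigma_1,\dots,\sigma_q)$.

In both cases each agent also holds $N$ times its own quadratic terms. The Lipschitz constants are bounded in terms of $N,L_1,R$. Only one agent's oracle depends on $F$, and each call to it is simulated by one value of $F$. Finally, $F(x_I)-\min F\le f(x)-f(x^*)$. $\blacksquare$

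### F. Proofs of Proposition 7 and Theorem 8

In this subsection $\sigma,v_i,c_i$ denote exact values, and $\hat t_i$ denotes the computed value of $t_i$.

*Propagation of errors.* The error is at most $2\nu$ in $\sigma$, and at most $2\nu$ in each $v_j$, including its broadcast. Since $4\nu\le1$, all aggregate arguments lie in $\Sigma$. The error in $c_i$ is at most $(1+2\tilde L_0)\nu$. For a pivot $j$, the error in $f(Y^{\{j\}})-f(Y)$ is at most $(3+6\tilde L_0)\nu$.

Each of these quantities, and each broadcast difference $t_j-c_j$, therefore has error at most $\nu':=8(1+\tilde L_0)\nu$. By (5),

$$
N\nu'\le\min\{\omega,\ \zeta'h/2\}.\tag{12}
$$

*Accuracy.* Let $t_i^\circ:=-2h\xi_i\,\partial_{il}f(y)$ and $\gamma:=L_1Nh^2/2$. The first-order Taylor remainders of $f$ about $y$, evaluated at $Y$ and at $Y^S$, both lie in $[0,\gamma]$. Hence

$$
\Big|f(Y^S)-f(Y)-\sum_{j\in S}t_j^\circ\Big|\le\gamma.\tag{13}
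$$

Also $\sigma_{\rm f}(Y^S)=\sigma+\sum_{j\in S}v_j$, so Assumption 2(c) gives

$$
\Big|f(Y^S)-f(Y)-\sum_{j\in S}c_j\Big|\le\tilde L_0\Big\|\sum_{j\in S}v_j\Big\|.\tag{14}
$$

For a pivot, (13) gives $|\hat t_j-t_j^\circ|\le\gamma+\nu'$. The broadcast difference is likewise within $\gamma+\nu'$ of $t_j^\circ-c_j$.

Suppose agent $i$ accepts a set $S$ in line 5. By (12), $\|v_i+\sum_{j\in S}v_j\|\le3\omega$. Applying (13)–(14) to $S\cup\{i\}$ yields

$$
\Big|\sum_{j\in S\cup\{i\}}(t_j^\circ-c_j)\Big|\le\gamma+3\tilde L_0\omega.
$$

Since $|S|+1\le N$ and $N\gamma=\zeta'h/2$,

$$
|\hat t_i-t_i^\circ|\le N(\gamma+\nu')+3\tilde L_0\omega\le2\zeta'h.
$$

Every coordinate of $g$ thus has error at most $\zeta'$, so $\|g-\nabla f(y)\|\le\zeta$.

*Number of stages.* Condition on the history before a stage. If $|U|\le b$, the stage empties $U$. Otherwise, call $i\in U\setminus B$ *bad* if no $S\subseteq B$ satisfies $\|v_i+\sum_{j\in S}v_j\|\le\omega$. By (12), only bad agents can remain in $U$, whatever the errors are.

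Let $i$ be uniform in $U\setminus B$. Given the set $B\cup\{i\}$, the index $i$ is uniform in that set and independent of the signs. Moreover, $v_j=-2\xi_ja_j$ with

$$
a_j=\frac{\phi_j(y_j+he_l)-\phi_j(y_j-he_l)}{2N},\qquad\sum_{j\in U}\|a_j\|\le L_\phi h.
$$

By Lemma 2, the probability that $i$ is bad is at most

$$
\frac{d\log_2(1+2L_\phi h\sqrt d/\omega)}{b+1}\le\frac12.
$$

So $E|U|$ at least halves in each stage. The expected number of stages for each $l$ is at most $\sum_{t\ge0}\min\{1,N2^{-t}\}\le\log_2N+3$.

A stage costs each agent at most $4+|B|\le5|B|$ calls. For each $l$, no agent is a pivot twice. This proves Proposition 7.

*Proof of Theorem 8.* For $k<K$ we have $\zeta_k>\varepsilon/(8\sqrt NR)$, so (5) holds at each of these iterations. Lemma 4 gives the accuracy, and Proposition 7 gives (6). Each pivot accounts for $O(1)$ floods and averages. A flood takes at most the number of steps in (4). After $t$ multiplications by $A$, an average has error $O(\rho_A^t\sqrt NM)$. The bound on the steps follows. $\blacksquare$

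### G. Proof of Theorem 9

Here $c,C$ denote positive constants that depend only on $N,m,d$ and may change between lines. Distances between query points are measured in the maximum norm. Let $Q=mq-1$, and let $J$ be a large integer.

*Random fields.* For $s\in\{1,m\}$, consider the tents

$$
\tau_{j,z}(x)=\max\{0,\,2^{-j}-\|x-z\|_\infty\},\qquad0\le j\le2J,\quad z\in2^{-j}\mathbb Z^s\cap[-2,2]^s.
$$

They have the following property.

**(T)** If $x\in[-2,2]^s$ and $2^{1-2J}\le\rho\le4$, then some tent is at least $\rho/8$ at $x$ and vanishes at all points at distance at least $\rho$ from $x$.

To see this, take the smallest $j\ge0$ with $2^{-j}\le\rho/2$ and the center nearest to $x$.

A *field* is a sum $J^{-2}\sum_{j,z}\xi_{j,z}\tau_{j,z}$ with independent standard Gaussian coefficients. For $i\le q$, draw independently a field $\psi_i$ on $\mathbb R^m$, a field $w_i$ on $\mathbb R$, and a vector $a_i\sim\mathcal N(0,c_0^2I_m)$. Set $a_i=0$ for $i>q$.

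With probability at least $0.99$, all coefficients have modulus at most $C\sqrt J$. At most $2^s$ tents of each level are nonzero at any point. For large $J$, all fields are then $1$-Lipschitz and bounded by $1$. Choose $c_0$ so that $\|a\|\le1$ with probability at least $0.99$.

*The instance.* For $i\le q$, set

$$
\phi_i=N\psi_i\,e_i,\qquad\tilde f_i=N\big[\tfrac12\|x_i\|^2-\langle a_i,x_i\rangle-w_i(\psi_i(x_i))\big].
$$

For $i>q$, set $\phi_i=0$ and $\tilde f_i=\frac N2\|x_i\|^2$. Then add $N\sum_{i\le q}w_i(\sigma_i)$ to $\tilde f_N$. This gives $f(x)=\frac12\|x\|^2-\langle a,x\rangle$ and $x^*=a$.

The oracles of agents $i\le q$ round the query to a nearest point of $2^{-J}\mathbb Z^m$ and answer exactly there. The other oracles are exact. With probability at least $0.98$, the instance is admissible and the errors are at most $C2^{-J}$. Take $J=\lceil\log_2(C/\nu)\rceil$.

Fix the algorithm's random seed and let it see the answers of all agents. We may assume that a call by agent $i\le q$, at the rounded point $x$, reveals both $\psi_i(x)$ and $\langle a_i,x\rangle+w_i(\psi_i(x))$.

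*The fields $\psi_i$ separate the queries.* Condition on $a$ and the $w_i$. Let $x$ be a new rounded point of agent $i$, at distance $\rho\ge2^{-J}$ from that agent's nearest earlier point $x'$. By (T), $\psi_i(x)$ involves a coefficient that has entered no earlier answer. Given the past, $\psi_i(x)$ is thus Gaussian with standard deviation at least $\rho/(8J^2)$. By a union bound, with probability at least $0.99$,

$$
|\psi_i(x)-\psi_i(x'')|\ge c\rho/J^2\tag{15}
$$

for all $i\le q$, all such $x$, and all earlier points $x''$ of agent $i$.

Assume (15) and that the fields are $1$-Lipschitz. We use a nearest-point induction, as in online metric embedding [17]. Suppose that, on the earlier points, differences of $\psi_i$ are at least $\alpha\le1$ times the distances. If $\rho\le\alpha\|x-x''\|_\infty/4$, comparison with $x'$ gives

$$
|\psi_i(x)-\psi_i(x'')|\ge\alpha\|x-x''\|_\infty-2\rho\ge\frac\alpha2\|x-x''\|_\infty.
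$$

Otherwise, (15) gives the lower bound $c\alpha\|x-x''\|_\infty/(4J^2)$. Each query thus loses at most a factor $CJ^2$.

Set $\alpha=cJ^{-2Q}\le1$. Let $\Omega$ be the event that every $\psi_i$ is bounded by $1$ and satisfies

$$
|\psi_i(x)-\psi_i(x'')|\ge\alpha\|x-x''\|_\infty
$$

for all rounded queries $x,x''$ of agent $i$. We have shown that $\Pr(\Omega)\ge0.98$. This event is determined by the $\psi_i$ and the transcript.

*One direction of $a$ stays hidden.* Now condition on the $\psi_i$ instead. The answers are adaptively chosen linear functionals of a standard Gaussian vector $Z$, consisting of $a_1/c_0,\dots,a_q/c_0$ and the coefficients of the $w_i$. Given the transcript, $Z$ is Gaussian, and its covariance is the orthogonal projector onto the common kernel of those functionals.

On $\Omega$, the values of $\psi_i$ at distinct queries are at least $\alpha2^{-J}\ge2^{1-2J}$ apart for large $J$. Let $a'$ be a coordinate vector of $\mathbb R^{mq}$. The data $\psi_i(x)\mapsto-\langle a_i',x\rangle$ are $\alpha^{-1}$-Lipschitz and bounded by $2$.

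Interpolate these data one point at a time with tents from (T). Take $\rho=4$ for the first point, and afterwards let $\rho$ be the distance to the nearest point already treated. If the current interpolant is $L'$-Lipschitz, the next discrepancy is at most $(L'+\alpha^{-1})\rho$. The next multiplier is then at most $8(L'+\alpha^{-1})$ in modulus. There are at most $Q$ points, so all multipliers are bounded by $C/\alpha$.

Extending linearly in $a'$ gives a linear map $a'\mapsto Z(a')$ of norm at most $CJ^2/\alpha$. Its first component is $a'/c_0$, and every functional observed by agents $i\le q$ vanishes on its range. Agent $N$ observes fewer than $mq$ functionals. Hence $Z(a')$ lies in the common kernel for some unit vector $a'$.

The conditional standard deviation of $\sum_{i\le q}\langle a_i',a_i\rangle$ is therefore at least

$$
\|Z(a')\|^{-1}\ge c\alpha/J^2\ge cJ^{-2mq}.
$$

The output is a function of the transcript. On $\Omega$, it thus satisfies $\|\hat x-a\|\ge cJ^{-2mq}$ with conditional probability at least $0.9$.

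The probability that the instance is admissible and this error occurs is at least $0.98\cdot0.9-0.02>1/2$. Averaging over the seed and then fixing an instance completes the proof. $\blacksquare$

## VI. Illustrative application

Nonsmooth local losses with a smooth average arise when agents make payments to one another. Consider an energy community with consumption profiles $x_i\in\mathbb R^d$, preferred profiles $\bar x_i$, $\phi_i(x_i)=x_i$, and

$$
\tilde f_i(x_i,\sigma)=\|x_i-\bar x_i\|^2+\tfrac12\|x_i-\sigma\|^2+\langle\pi(\sigma),x_i-\sigma\rangle.
$$

Here $\pi$ is an unknown Lipschitz tariff that may have arbitrarily many kinks. For $\pi=0$ and $d=2$, this is the formation problem simulated in [1].

The payments sum to zero at $\sigma=\sigma_{\rm f}(x)$. Thus $f$ is a quadratic with Hessian eigenvalues $2/N$ and $3/N$, and $\kappa=3/2$. For $d=2$, each iteration of `ARGFast` makes five calls to each oracle and multiplies the bound (2) by less than $0.6$. This holds for every tariff and every number of agents.

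## VII. Conclusions

Smoothness and strong convexity of the global objective suffice for exact, accelerated, gradient-free aggregative optimization with Lipschitz local functions. The number of evaluations per agent is governed by the local and aggregate dimensions, and this dependence is optimal. With polynomial precision, the count is still polylogarithmic in the number of agents.

Two questions remain open. The first is whether $md$ in Theorem 8 can be reduced to $m+d$, up to logarithms of the accuracy. The second is whether the subset search can be replaced by a computation polynomial in $d$.

## Appendix A. Proof of Lemma 1

Let $\chi(x)$ equal $1$ for $\|x-y\|_\infty\le\delta(1+1/n)$, equal $0$ for $\|x-y\|_\infty\ge\delta(1+2/n)$, and be affine in $\|x-y\|_\infty$ in between. Let $G:=\chi\cdot(H-H(y))$, extended by zero.

The map $G$ has Lipschitz constant at most $\Lambda+(n/\delta)\,3\delta\sqrt n\,\Lambda\le4n^{3/2}\Lambda$. Its support has volume at most $\mathrm e^2(2\delta)^n$. With the unitary Fourier transform,

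$$
\int\|\xi\|^2\|\hat G(\xi)\|^2d\xi=\sum_l\int\|\partial_lG\|^2\le16\,\mathrm e^2n^4\Lambda^2(2\delta)^n.
$$

Since $h\le\delta/n$, we have $\chi=1$ at $Y$, $Y+hu$ and every $Y+he_l$. We may therefore replace $H$ by $G$.

The function $G(\cdot+hu)-G-\sum_lu_l(G(\cdot+he_l)-G)$ has Fourier transform $\Psi(h\xi)\hat G(\xi)$, where

$$
\Psi(\xi)=\mathrm e^{\mathrm i\langle u,\xi\rangle}-1-\sum_lu_l(\mathrm e^{\mathrm i\xi_l}-1).
$$

The linear terms cancel, so $|\Psi(\xi)|\le n\min\{4,\|\xi\|^2\}$. Splitting the integral at $h=2/\|\xi\|$ gives

$$
\int_0^\infty|\Psi(h\xi)|^2\,\frac{dh}{h^3}\le4n^2\|\xi\|^2.
$$

The joint density of $(Y,h)$ is at most $(2\delta)^{-n}/(Th)$. By Plancherel's theorem, the expectation in the lemma is at most

$$
\frac{4n^2}{T(2\delta)^n}\int\|\xi\|^2\|\hat G(\xi)\|^2d\xi\le\frac{64\,\mathrm e^2n^6\Lambda^2}T\le\frac{500\,n^6\Lambda^2}T.\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 2

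Cover $[-M,M]^d$ by at most $(1+2M\sqrt d/\omega)^d$ disjoint half-open cubes of side $\omega/\sqrt d$. Group the sign vectors into classes according to the cube containing $\sum_j\xi_ja_j$.

If $\xi'$ is in the class of $\xi$, the set $S$ on which they differ satisfies $\|2\sum_{j\in S}\xi_ja_j\|\le\omega$. So $\xi'$ agrees with $\xi$ on every index blocked for $\xi$. If there are $k$ such indices, the class of $\xi$ has probability at most $2^{-k}$.

Hence $E[k]$ is at most the base-2 entropy of the class, which is at most the base-2 logarithm of the number of cubes. $\blacksquare$

## Appendix C. Proof of Lemma 4

All iterates lie in $X$, as does $x^*$. Write $y=y^k$, $z^+=z^{k+1}$ and $w=(1-\theta)z^k+\theta y$. The updates give

$$
x^{k+1}-y=\theta(z^+-w)=(1-\theta)(x^k-y)+\theta(x^*-y)+\theta(z^+-x^*).
$$

Apply smoothness at $y$, using $L_1\theta^2=\mu$. Then use convexity at $x^k$ and strong convexity at $x^*$. This yields

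$$
f(x^{k+1})\le(1-\theta)f(x^k)+\theta f(x^*)-\frac{\theta\mu}2\|y-x^*\|^2+\theta\langle\nabla f(y),z^+-x^*\rangle+\frac\mu2\|z^+-w\|^2.
$$

The projection inequality gives

$$
\theta\langle g^k,z^+-x^*\rangle\le\frac\mu2\big(\|w-x^*\|^2-\|z^+-w\|^2-\|z^+-x^*\|^2\big).
$$

Moreover, $\|w-x^*\|^2\le(1-\theta)\|z^k-x^*\|^2+\theta\|y-x^*\|^2$. Let

$$
V_k:=f(x^k)-f(x^*)+\frac\mu2\|z^k-x^*\|^2.
$$

Since $X$ has diameter $2\sqrt NR$, the three inequalities combine to

$$
V_{k+1}\le(1-\theta)V_k+2\theta\sqrt NR\,\|g^k-\nabla f(y^k)\|.
$$

We always have $0\le V_{k+1}\le4NL_1R^2$. Therefore

$$
E[V_{k+1}]\le(1-\theta)E[V_k]+2\theta\sqrt NR\,\zeta_k+4NL_1R^2p_k=(1-\theta)E[V_k]+\frac\theta2L_1R^2\eta^k.
$$

As $V_0\le L_1R^2$, induction gives $E[V_k]\le L_1R^2\eta^k$. When the gradient bounds hold surely, the same induction applies to each realization. $\blacksquare$
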